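\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}[1]{\langle #1\rangle}

\begin{document}

\title{On the Fourth-Root Law for Estimating and Testing the Innovation Distribution in Autoregression with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR($p$) sequence has unknown coefficients, unknown mean and an unknown symmetric innovation distribution function $G$. A fraction $\kappa$ of its $n$ observed values is replaced by outliers, which may depend on the sequence in any way. One outlier enters $p+1$ residuals, and the usual residual estimator of $G$ can have a bias of order $p\kappa$. We show that the unavoidable loss is the fourth root of $p$. For $G$ with bounded variance and bounded second derivative, the minimax error in the uniform metric is
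$$n^{-1/2}+\min(p^{1/4}\kappa,\ \kappa^{4/5})$$
up to a factor $\ln n$, in a range that allows $p$ to grow as a power of $n$. We also treat the local scheme with fixed $p$ and $\kappa=\gamma n^{-1/2}$. We construct a Pearson type test that nearly keeps the level and local power of the outlier-free test for $\gamma$ up to the order $p^{-1/4}/\ln p$. The symmetrized Pearson test does so only up to the order $1/p$, and for a normal hypothesis no test does so beyond the order $p^{-1/4}$.

\section{Introduction and statement of the problem}

Let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{ar}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\qquad t\in\Z .
\end{equation}
The innovations $\e_t$ are independent and identically distributed (i.i.d.) with a distribution function (d.f.) $G$. None of $G$, $\nu$ and $\bm\beta=(\beta_1,\dots,\beta_p)^T$ is known. The data are
\begin{equation}\label{obs}
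y_t=v_t+\xi_t,\quad t=1-p,\dots,n,\qquad |\xi|_0\le k,
\end{equation}
where $|\xi|_0$ is the number of nonzero $\xi_t$. The positions and sizes of the outliers are arbitrary and may depend on the whole sequence $\{v_t\}$. We put $\kappa=k/n$.

Our aims are to estimate $G$ and to test $H_0\colon G=G_0$ against the local alternatives
\begin{equation}\label{alt}
H_{1n}(\rho)\colon\ G=(1-\rho n^{-1/2})G_0+\rho n^{-1/2}H,\qquad \rho\ge0 .
\end{equation}

Boldin \cite{B20} studied this testing problem in a local version of the model of \cite{MY}. There the outliers are i.i.d., independent of $\{v_t\}$, and occur with probability $\gamma n^{-1/2}$. He removed the effect of the unknown mean by symmetrizing the residual empirical distribution function (r.e.d.f.), and showed that the limiting power of the resulting Pearson test is equicontinuous at $\gamma=0$. Related results are in \cite{BP,B23,BS}.

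This robustness weakens quickly with the order of the model. The shift of the r.e.d.f.\ found in \cite{B20} is a sum of $p+1$ terms, one for each residual that an outlier enters. If all $\beta_j\ne0$ and the outliers are large, the test loses its level once $\gamma$ is of order $1/p$.

The effect is known as propagation of outliers. For example, it bounds by $1/(2p+2)$ the breakdown value of equivariant regression estimators applied to \eqref{ar}, see \cite[Section 2.7]{RR}. Remedies include joint fitting of parameters and outliers \cite{CL}, modified residuals \cite{MPY}, and deletion of the residuals that follow a located outlier \cite{YS}. Finite-sample bounds for outliers whose positions do not depend on the series are given in \cite{Bh,RT}. These works concern the parameters of the model. I know of no result that says how much of the factor $p+1$ is unavoidable in inference on $G$.

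We show that the answer is $p^{1/4}$. Here is the reason, informally. Large outliers can be seen and removed. If $|\beta_j|\approx p^{-1/2}$, an outlier of ordinary size moves $p$ residuals by about $p^{-1/2}$ each. About $p^{1/2}$ of them cross a given point, in both directions, so the net count is of order $p^{1/4}$. Its sign can be chosen by choosing where to put the outlier.

The main difficulty is the lower bound. One has to produce this effect and leave a sequence that is again \emph{exactly} an autoregression with i.i.d.\ innovations, so that no procedure can notice the change. This is done in Theorem 2.2.

Section 2 states the results. Corollary 2.1 gives the minimax rate, and Corollary 2.2 gives the critical intensity for tests. The proofs are in Section 3.

\section{Main results}

\subsection{The cleaned r.e.d.f.\ and the minimax rate}

Fix a number $K\ge2$. Write $a(z)=\sum_{j=0}^pa_jz^j=1-\beta_1z-\dots-\beta_pz^p$.

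\medskip
{\bf Condition (i).} The d.f.\ $G$ is symmetric about zero, has variance at most $K$, and is twice differentiable with $|G''|\le K$.

{\bf Condition (ii).} $K^{-1}\le|a(z)|\le K$ for all complex $|z|\le1$.
\medskip

Condition (ii) is the stationarity condition, made uniform in $p$. Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$ unless we say otherwise, and never on $p$, $k$ or $n$.

For $b\in\R^p$ put $(A_by)_t=y_t-\sum_{j=1}^pb_jy_{t-j}$, and let $L(x)=1-\exp(-x^2/(6K))$. Let $(\hat b,\hat b_0,\hat\eta)$ minimize, to within $1$, the sum
\begin{equation}\label{fit}
\sum_{t=1}^nL\big((A_b(y-\eta))_t-b_0\big)
\quad\text{over }\ b\in n^{-5}\Z^p\cap[-K,K]^p,\ \ b_0\in\R,\ \ |\eta|_0\le k .
\end{equation}
Thus the fit may correct $k$ observations, as in the joint estimation of \cite{CL}, and no residual is discarded. Let $\hat G_n$ be the empirical d.f.\ of the residuals $\hat\e_t=(A_{\hat b}(y-\hat\eta))_t-\hat b_0$. Following \cite{B20}, we symmetrize it:
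$$\hat S_n(x)=\tfrac12\,[\hat G_n(x)+1-\hat G_n(-x)].$$
Let $G_n$ and $S_n$ be the same functions for the unobserved $\e_1,\dots,\e_n$. For a function $F$ write $F^w(x)=w^{-1}\int_{-w/2}^{w/2}F(x+s)\,ds$.

\begin{Th}
Assume Conditions (i)--(ii). Let $n\ge2$, $1\le p\le n$, $0\le k\le n$, $M=k+p$ and $n^{-1}\le w\le1$. With probability at least $1-C/n$, for every contamination \eqref{obs},
\begin{align}
\sup_x|\hat S^w_n(x)-S^w_n(x)|&\le C\,\frac{\ln n}{n}\Big[M\min(p^{1/4},w^{-1/2})+\sqrt{pM/w}\,\Big],\label{sup}\\
\Big(\int(\hat S_n-S_n)^2\,dG\Big)^{1/2}&\le C\Big[n^{-1/2}+\frac{M\ln n}{n}\Big].\label{l2}
\end{align}
\end{Th}

By \eqref{l2}, in the $\omega^2$ metric the number of outliers is not multiplied by any power of $p$. Pearson's and Kolmogorov's statistics use the values of $G$ at single points. The next theorem shows that for these values the extra factor in \eqref{sup} is necessary. Let $\Phi$ be the standard normal d.f.

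\begin{Th}
Let $\bm\beta$ satisfy Condition (ii), and fix $x_*>0$. The constants may depend on $x_*$.

(a) Let $0<w\le1$ and $\sum_{j:|\beta_j|\le w}\beta_j^2\ge1/100$. There is a d.f.\ $H$ satisfying Condition (i), with $H(x_*)-\Phi(x_*)\ge cw^2$, that has the following property. Put $G_\theta=(1-\theta)\Phi+\theta H$. For all $\theta,\theta'\in[0,1]$ and all $n$, the stationary samples $\{v_t\}$ and $\{v'_t\}$ from \eqref{ar} with innovation d.f.'s $G_\theta$ and $G_{\theta'}$ can be coupled so that
\begin{equation}\label{coup}
\Prob(v_t\ne v'_t)\le C\sqrt w\;|G_\theta(x_*)-G_{\theta'}(x_*)|,\qquad t=1-p,\dots,n.
\end{equation}

(b) For every $\bm\beta$ satisfying Condition (ii) there is a d.f.\ $H$ satisfying Condition (i), with $H(x_*)>\Phi(x_*)$, for which \eqref{coup} holds with $(1+\sum_j|\beta_j|)^{-1/2}$ in place of $\sqrt w$.
\end{Th}

For independent observations the left side of \eqref{coup} is at least $|G_\theta(x_*)-G_{\theta'}(x_*)|$. In autoregression it can therefore be smaller by an arbitrarily large factor. The role of such distances between processes in robustness is discussed in \cite{PG,BFY}.

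Let $\mathcal R(n,p,k)$ be the infimum of those $r$ for which some estimator $\hat G$ satisfies $\Prob(\sup_x|\hat G(x)-G(x)|>r)\le1/4$ for all $\nu$, all $G$ and $\bm\beta$ satisfying Conditions (i)--(ii), and all contaminations \eqref{obs}. Put
$$r_n=n^{-1/2}+\min(p^{1/4}\kappa,\ \kappa^{4/5}).$$

\begin{Corollary}
Let $n\ge2$, $1\le p\le n$ and $0\le k\le n$. If $p\le n^{1/3}$, or if $k\ge\max(p,\sqrt n)$, then
$$c\,r_n\le\mathcal R(n,p,k)\le C\,r_n\ln n .$$
The upper bound is attained by $\hat S_n^w$ with $w=\min(1,\sqrt{r_n})$. The lower bound needs neither restriction on $p$ and $k$, and it holds even if $\bm\beta$ and $\nu$ are known.
\end{Corollary}

So the loss from propagation grows like $p^{1/4}$ until $p\approx\kappa^{-4/5}$, and then stops growing.

\subsection{Pearson type tests for $H_0$}

Now $p$ is fixed and $n\to\infty$. We say that the contamination has intensity $\gamma$ if $\Prob(|\xi|_0\le\gamma\sqrt n)\to1$. This covers the scheme of \cite{B20} with any intensity below $\gamma$.

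Let $G_0$ and $H$ in \eqref{alt} satisfy Condition (i). Fix a level $\alpha\in(0,1)$ and points $0=x_0<x_1<\dots<x_m=\infty$, $m>1$, with $p_j^0=2[G_0(x_j)-G_0(x_{j-1})]>0$. Define $p_j^H$ in the same way from $H$. In this subsection and its proofs, constants may also depend on $\alpha$, $G_0$ and the points $x_j$.

If the innovations were observed, Pearson's test with the cells $x_{j-1}<|\e_t|\le x_j$ would have the limiting power
$$W(\rho,H)=1-F_{m-1}\big(\chi_{m-1}(1-\alpha),\lambda^2\big),\qquad
\lambda^2=\rho^2\sum_{j=1}^m\frac{(p_j^H-p_j^0)^2}{p_j^0}.$$
Here $F_{m-1}(\cdot,\lambda^2)$ is the noncentral chi-square d.f., and $\chi_{m-1}(1-\alpha)$ is the quantile of the central one. We measure the robustness of a sequence $\phi=\{\phi_n\}$ of possibly randomized tests by
$$\Delta_p(\phi,\gamma)=\sup\ \limsup_{n\to\infty}|\E\phi_n-W(\rho,H)| .$$
The supremum is over $\nu$, $\rho\ge0$, $H$, all $\bm\beta$ satisfying Condition (ii), and all contaminations of intensity $\gamma$. Since $\rho=0$ is allowed, $\Delta_p$ controls the level as well as the power.

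For the test of \cite{B20}, let all $\beta_j\ne0$ and let the size of the outliers tend to infinity. By Theorem 2.2 of that paper, the noncentrality under $H_0$ tends to $\gamma^2(p+1)^2(1/p_m^0-1)$. So $\Delta_p$ is small for that test only if $\gamma p$ is small.

Our test counts the residuals block by block, with a count that a single outlier can change only slightly. The bias of this count is then removed by applying the same count to the residuals in random order. The construction is in Section 3.4 and does not use $\gamma$.

\begin{Th}
For every $p\ge1$ and $0<\delta\le1/2$, the Pearson type test $\phi$ defined by \eqref{U}--\eqref{test} satisfies
$$\Delta_p(\phi,\gamma)\le C\big[\gamma\,p^{1/4}\ln(p/\delta)+\delta\big]\qquad\text{for all }\gamma\ge0 .$$
\end{Th}

\begin{Th}
Let $G_0=\Phi$, let $\bm\beta$ satisfy Condition (ii), and let $\lambda,\gamma>0$. There are an alternative \eqref{alt} with noncentrality $\lambda^2$ and a contamination of intensity $\gamma$ with the following property. For all large $n$, the total variation distance between the contaminated sample under $H_0$ and the clean sample under $H_{1n}(\rho)$ is at most
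$$\frac{C\lambda}{\gamma\sqrt{1+|\beta_1|+\dots+|\beta_p|}} .$$
\end{Th}

\begin{Corollary}
Let $G_0=\Phi$ and $0<\delta<(1-\alpha)/2$. Let $\gamma_p$ be the supremum of the intensities $\gamma$ at which some sequence of tests has $\Delta_p(\phi,\gamma)\le\delta$. Then, with constants that also depend on $\delta$,
$$\frac{c\,p^{-1/4}}{\ln(2p)}\le\gamma_p\le C\,p^{-1/4}\qquad\text{for all }p\ge1 .$$
\end{Corollary}

Three limitations should be noted. The logarithmic gaps in the two corollaries remain open. The lower bounds use outliers that depend on the series, and they are not claimed for independent outliers. The procedures involve combinatorial minimization, and we do not study their computation.

\section{Proofs}

Put $\mu=\E v_t$, $u_t=v_t-\mu$ and $g=G'$. Condition (i) gives $g\le\sqrt K$. By Condition (ii), $\sum a_j^2\le K^2$, and $u_t$ is a moving average of $\e_s$, $s\le t$, with $\E u_t^2\le K^3$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $I(\cdot)$ for an indicator.

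\subsection{Two auxiliary facts}

For $0<w\le1$, call $\psi$ \emph{$w$-admissible} if
$$\psi(x)=\int_{|x|}^\infty f(z)\,dz,\qquad\int_0^\infty|f|\le1,\qquad\int_0^\infty f^2\le K/w .$$
Put $\tr x=\min(|x|,1)$. For a vector $d$ write
$$\Psi(d)=\sum_t\psi(d_t),\qquad\cL(d)=\sum_tL(d_t),\qquad\cV(d)=\sum_t\tr{d_t}^2 .$$
The vector $d$ is \emph{predictable} if each $d_t$ is a function of $\e_s$, $s<t$.

\begin{Lemma}
Assume Condition (i). Let $d,d'$ be predictable, let $\psi$ be $w$-admissible, and let $z>0$, $0<s\le1$. Each of the following inequalities fails with probability at most $2e^{-z}$:
\begin{align}
\cV(d)&\le C_1[\cL(\e+d)-\cL(\e)]+Cz,\label{A}\\
|\Psi(\e+d)-\Psi(\e+d')|&\le C\Big[\cV(d)+\cV(d')+s\min\Big(\sum_t\tr{d_t-d'_t},\frac{\cV(d-d')}w\Big)+\frac zs\Big].\label{B}
\end{align}
\end{Lemma}

\begin{proof}
Let $Z_t$ be adapted with $|Z_t|\le1$, and let $\E_{t-1}$ be the expectation given the past. Since $e^x\le1+x+x^2$ for $|x|\le1$, the exponential of $\sum_t[s(Z_t-\E_{t-1}Z_t)-s^2\E_{t-1}Z_t^2]$ is a supermartingale. The same holds for $-Z_t$. So, with probability at least $1-2e^{-z}$,
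\begin{equation}\label{mart}
\Big|\sum_t(Z_t-\E_{t-1}Z_t)\Big|\le s\sum_t\E_{t-1}Z_t^2+z/s .
\end{equation}

Let $\omega\sim N(0,1/(3K))$ be independent of $\e_1$, so that $L(x)=1-\E\cos\omega x$. For $h\in\R$ and $\tau=h^2/(6K)$,
$$\E\,\omega^2(1-\cos\omega h)=\frac{1-e^{-\tau}+2\tau e^{-\tau}}{3K}\le\frac{L(h)}K .$$
By the symmetry of $G$,
\begin{align*}
\E[L(\e_1+h)-L(\e_1)]&=\E[\cos(\omega\e_1)(1-\cos\omega h)]\\
&\ge\E[(1-K\omega^2/2)(1-\cos\omega h)]\ge L(h)/2\ge c\tr h^2 .
\end{align*}
Also $|L(\e_1+h)-L(\e_1)|\le\tr h$. Now \eqref{mart} with $s=c/2$ gives \eqref{A}.

By symmetry again, for $x\ge0$,
\begin{equation}\label{sym}
|\Prob(|\e_1+h|\le x)-\Prob(|\e_1|\le x)|=|G(x+h)+G(x-h)-2G(x)|\le K\tr h^2 .
\end{equation}
Hence $|\E\psi(\e_1+h)-\E\psi(\e_1)|\le K\tr h^2$. The increments of $\psi$ are at most $1$, and
$$\int[\psi(x+h)-\psi(x)]^2dx\le2\min(|h|,Kh^2/w).$$
As $g$ is bounded, \eqref{mart} with $Z_t=\psi(\e_t+d_t)-\psi(\e_t+d'_t)$ gives \eqref{B}.
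\end{proof}

The second fact is a count. Given $R\ge1\ge\epsilon>0$, let $[x]$ be $x$ truncated to $[-R,R]$ and rounded down to the grid $\epsilon\Z$. For vectors this is done coordinatewise. If $x$ runs over a subspace of $\R^N$ of dimension $D$, then
\begin{equation}\label{count}
[x]\ \text{ takes at most }\ (CNR/\epsilon)^D\ \text{ values.}
\end{equation}
Indeed, $[x]$ is determined by $J\le CNR/\epsilon$ linear inequalities, and $J$ half-spaces cut $\R^D$ into at most $(J+1)^D$ parts.

\subsection{Proof of Theorem 2.1}

We may assume $n\ge C$. We work on the event that all $|u_t|$ and $|\e_t|$ in the sample are at most $n/2$. It has probability at least $1-C/n$.

\emph{Reduction to a finite family.} The vector $\zeta^b=A_bu-\e$ is predictable, and $|\e_t+\zeta_t^b|\le n^3$ for every $b$ allowed in \eqref{fit}. With $b=\hat b$, $\eta=\xi-\hat\eta$ and some $\omega\in\R$,
$$\hat\e_t=\e_t+\zeta^b_t+\omega+(A_b\eta)_t,\qquad|\eta|_0\le2k .$$
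Round with $R=3n^3$ and $\epsilon=n^{-3}$, and put
$$d_t=\zeta_t^b+[\omega+(A_b\eta)_t],\qquad
d'_t=(\zeta^b_t+[\omega])\,I\big(|\zeta^b_t+[\omega]|\le p^{-1/2}\big).$$
Let $b,\omega,\eta$ run over all their possible values. By \eqref{count}, $(d,d')$ then runs over a fixed family of at most $n^{CM}$ pairs of predictable vectors, and $d'$ alone over at most $n^{Cp}$ vectors. So Lemma 3.1 applies to all of them at once if $z=CM\ln n$. For statements about $d'$ alone, $z=Cp\ln n$ is enough.

Every $\psi$ used below vanishes outside $[-n-1,n+1]$, and admissibility gives $|\psi(x)-\psi(x')|\le(Kn|x-x'|)^{1/2}$. If the truncation acts at $t$, then both $|\hat\e_t|$ and $|\e_t+d_t|$ exceed $n^3$. Therefore replacing $\hat\e$ by $\e+d$ changes $\cL$ and $\Psi$ by at most $C$.

In \eqref{fit} one may take $\eta=\xi$, $\max_j|b_j-\beta_j|\le n^{-5}$ and $b_0=\mu(1-\sum b_j)$. Hence $\cL(\hat\e)\le\cL(\e)+2$, and \eqref{A} yields
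\begin{equation}\label{V}
\cV(d)\le CM\ln n .
\end{equation}

\emph{Proof of \eqref{sup}.} For $x\ge0$, let $\psi$ correspond to $f=w^{-1}$ on $[\,|x-w/2|,\,x+w/2]$ and $f=0$ elsewhere. It is $w$-admissible, and
$$2n[\hat S^w_n(x)-S^w_n(x)]=\Psi(\hat\e)-\Psi(\e).$$
Both $\hat S_n^w$ and $S_n^w$ are symmetric d.f.'s with Lipschitz constant at most $n$, and $S^w_n(n)=1$. So it suffices to take $x\in n^{-2}\Z\cap[0,n]$, and the union bound over these $x$ only changes the constants in $z$.

Apply \eqref{B} to the pair $(d,0)$ with $s=\sqrt w$. By \eqref{V},
\begin{equation}\label{b1}
|\Psi(\e+d)-\Psi(\e)|\le Cw^{-1/2}M\ln n .
\end{equation}
Next, $(A_b\eta)_t\ne0$ for at most $2k(p+1)\le4kp$ indices. At these indices
$$\tr{d_t-d_t'}\le\tr{d_t}+p^{-1/2}\le\sqrt p\,\tr{d_t}^2+2p^{-1/2}.$$
At the others $d_t'=d_tI(|d_t|\le p^{-1/2})$, so $\tr{d_t-d'_t}\le\sqrt p\,\tr{d_t}^2$. Thus
$$\sum_t\tr{d_t-d_t'}\le\sqrt p\,(\cV(d)+8k),\qquad\cV(d')\le\cV(d)+4k .$$
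Apply \eqref{B} to $(d,d')$ with $s=p^{-1/4}$ and $z=CM\ln n$. Apply it also to $(d',0)$ with $s=\sqrt{wp/M}$ and $z=Cp\ln n$. Adding the two bounds gives
\begin{equation}\label{b2}
|\Psi(\e+d)-\Psi(\e)|\le C\big(p^{1/4}M+\sqrt{pM/w}\,\big)\ln n .
\end{equation}
Together, \eqref{b1} and \eqref{b2} prove \eqref{sup}.

\emph{Proof of \eqref{l2}.} The set $|x|>n$ contributes at most $C/n$ to the left side. By duality, the rest equals $\sup n^{-1}[\Psi(\hat\e)-\Psi(\e)]$ over $f=hg$, where $h$ vanishes outside $[0,n]$ and $\int h^2dG\le1/2$. These $\psi$ are $1$-admissible. They have the form $\psi(x)=F(G(|x|))$ with $F(1)=0$ and $\int_0^1F'^2\le1$.

By the theorem of Birman and Solomyak \cite{BSol}, this Sobolev ball has an $\epsilon$-net in the uniform norm with at most $e^{C/\epsilon}$ elements. Take a net of our class of functions $\psi$ with $\epsilon=n^{-1/2}$. Apply \eqref{B} to its elements and the pair $(d,0)$, with $s=w=1$ and $z=C(M\ln n+\sqrt n)$. With \eqref{V} this proves \eqref{l2}. \qed

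\subsection{Proofs of Theorem 2.2 and Corollary 2.1}

As in the flow method of optimal transport (see \cite{Vil}), we write the derivative of the joint density in $\theta$ as a divergence. The point is to choose a flow that moves the innovation at time $u$ by means of the \emph{earlier} observations $v_{u-j}$. Each observation then serves many innovations, and their demands largely cancel.

Let $q_0,\dots,q_p$ be smooth even functions supported in $[-2x_*,2x_*]$, and put $q=\sum_ja_jq_j$. Suppose that
\begin{equation}\label{q}
|q''|\le\Phi'/2,\qquad|q'''|\le1 .
\end{equation}
Then $H=\Phi+q'$ is a d.f.\ satisfying Condition (i). With $\|\cdot\|$ the norm of $L^2(\R)$, put
$$\cE^2=\sum_{j=0}^p\Big[a_j^2\|q_j''\|^2+\|q_j'\|^2+(1+\|q^{(4)}\|^2)\|q_j\|^2\Big].$$

\begin{Lemma}
For this $H$, the samples in Theorem 2.2 can be coupled so that $\Prob(v_t\ne v_t')\le C\cE|\theta-\theta'|$ for all $t$.
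\end{Lemma}

\begin{proof}
We may take $\nu=0$. We first work on the cycle $\Z_T$ with $T>n+2p$, setting $a_j=0$ for $p<j<T$. By Condition (ii), the circulant matrix $A=(a_{s-t})_{s,t}$ and its inverse have operator norms at most $K$.

Let $g=\Phi'+\theta q''$, let $e\in\R^T$ have the density $f(e)=\prod_sg(e_s)$, and put $v=A^{-1}e$. Write $\partial_s=\partial/\partial e_s$. The derivative with respect to $v_t$ is $D_t=\sum_sa_{s-t}\partial_s$.

Put $\ell=g'/g$. On $[-2x_*,2x_*]$ we have $c\le g\le1$ and $|g'|\le2$, and outside this interval $\ell(x)=-x$. Hence, with the argument $e_s$ understood,
\begin{equation}\label{ell}
\E\ell=0,\qquad\E\ell^2\le C,\qquad\E\ell'^2\le C(1+\|q^{(4)}\|^2).
\end{equation}

\emph{The flow.} Define $\omega_i=\sum_ja_{i+j}\,q_j/g$ for $i\in\Z_T$, and
$$V_t=\sum_{j=0}^p\frac{q_j'}{g}(e_{t+j}),\qquad Z_u=\sum_{s\ne u}\ell(e_s)\,\omega_{s-u}(e_u).$$
Substituting $u=t+j$, we find
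$$\sum_tD_t(fV_t)=\sum_{u,j}\sum_sa_{s-u+j}\,\partial_s\partial_u\Big[f\,\frac{q_j}g(e_u)\Big].$$
The terms with $s=u$ add up to $f\sum_u(q''/g)(e_u)=\partial f/\partial\theta$. The other terms add up to $\sum_u\partial_u(fZ_u)$, which equals $\sum_tD_t\big(f(A^{-1}Z)_t\big)$. Therefore
\begin{equation}\label{flow}
\frac{\partial f}{\partial\theta}=\sum_tD_tJ_t,\qquad J_t=fV_t-f(A^{-1}Z)_t .
\end{equation}

\emph{Its cost.} For the first part of $J_t$,
$$\frac{D_t(fV_t)}f=\sum_ja_j\frac{q_j''}g(e_{t+j})+\sum_{i\ne j}a_i\,\ell(e_{t+i})\,\frac{q_j'}g(e_{t+j}).$$
Every random factor here has mean zero. So the terms of the first sum are uncorrelated, and in the second sum the term $(i,j)$ can be correlated only with itself and with $(j,i)$. By \eqref{ell} and $\sum a_i^2\le K^2$, the second moment of the whole expression is at most $C\cE^2$.

For the second part, write $\bm\ell=(\ell(e_s))_s$ and $\nabla Z=(\partial_sZ_u)_{u,s}$. Then
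$$\frac{D_t(f(A^{-1}Z)_t)}f=(A^T\bm\ell)_t\,(A^{-1}Z)_t+(A^{-1}\,\nabla Z\,A)_{tt}.$$
The sum over $t$ of the absolute values is at most $K^2(|\bm\ell|\,|Z|+\sqrt T\,|\nabla Z|)$. The bound on the norm of $A$ gives, pointwise,
$$\sum_i\omega_i^2\le C\sum_jq_j^2,\qquad\sum_i\omega_i'^2\le C\sum_j(q_j'^2+q_j^2).$$
By independence and $\E\ell=0$,
\begin{gather*}
\E Z_u^2=\E\ell^2\sum_{i\ne0}\E\omega_i^2,\qquad
\E(\partial_uZ_u)^2=\E\ell^2\sum_{i\ne0}\E\omega_i'^2,\\
\sum_{s\ne u}\E(\partial_sZ_u)^2=\E\ell'^2\sum_{i\ne0}\E\omega_i^2 .
\end{gather*}
By \eqref{ell}, each of these is at most $C\cE^2$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{cost}
\sum_t\int|D_tJ_t|\,de\le CT\cE .
\end{equation}

\emph{The coupling.} Let $F$ be measurable with $|F(v)-F(v')|\le|v-v'|_0$. Consider a line on which only $v_t$ varies. The function $J_t$ is smooth with Gaussian decay, so $D_tJ_t$ has integral zero along this line. The oscillation of $F$ on the line is at most $1$. Thus $|\int F\,D_tJ_t\,de|\le\int|D_tJ_t|\,de$. By \eqref{flow} and \eqref{cost},
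$$|\E_\theta F-\E_{\theta'}F|\le CT\cE|\theta-\theta'| .$$
For a lower semicontinuous metric on a Polish space, the least expected distance over all couplings equals the supremum of such differences over $1$-Lipschitz functions (the Kantorovich--Rubinstein theorem, \cite[Theorem 1.14]{Vil}). The metric $|v-v'|_0$ is lower semicontinuous. So some coupling has $\E|v-v'|_0\le CT\cE|\theta-\theta'|$. After a common uniformly random rotation of the cycle, $\Prob(v_t\ne v_t')\le C\cE|\theta-\theta'|$ for each $t$.

Now let $T\to\infty$. The entries of $A^{-1}$ are the periodized Taylor coefficients of $1/a(z)$, and these coefficients are summable. Hence the window $(v_{1-p},\dots,v_n)$ converges in law to the stationary sample from \eqref{ar}, and so does the window of $v'$. The joint laws of the two windows are tight. Any weak limit is the required coupling, because the set $\{v_t\ne v'_t\}$ is open.
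\end{proof}

\begin{proof}[Proof of Theorem 2.2]
Fix a smooth function $B$ supported in $[-x_*/2,x_*/2]$ with $B'(0)=1$. For $0<w\le1$ put $B_w(x)=w^2B((|x|-x_*)/w)$. Then
$$B_w'(x_*)=w,\qquad\sup|B_w^{(i)}|\le Cw^{2-i},\qquad\|B_w^{(i)}\|^2\le Cw^{5-2i},\qquad0\le i\le4 .$$
Write $h=q'(x_*)$, so that $G_\theta(x_*)-G_{\theta'}(x_*)=(\theta-\theta')h$.

(a) Let $\sigma\ge1/100$ be the sum of $a_j^2$ over the $j$ with $|a_j|\le w$. Put $q_j=cw\,a_jB_w/\sigma$ for these $j$, and $q_j=0$ for the others. Then $q=cwB_w$ satisfies \eqref{q} if $c$ is small. Moreover $h=cw^2$ and $\|q^{(4)}\|^2\le C/w$. Hence
$$\cE^2\le Cw^2\,(w^2\cdot w+w^3+w^{-1}\cdot w^5)\le Ch^2w .$$

(b) For $a_j\ne0$ put $w_j=|a_j|/K$ and $q_j=\tau B_{w_j}/a_j$. Put $q_j=0$ otherwise. Take $\tau>0$ so small that \eqref{q} holds and $\|q^{(4)}\|\le1$. Then $h=\tau\sum|a_j|/K$, and
$$\cE^2\le C\tau^2\sum_j|a_j|\le Ch^2\Big/\sum_j|a_j| .$$
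In both cases Lemma 3.2 completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary 2.1]
\emph{Lower bound.} By the Rudin--Shapiro theorem \cite{Rud}, there are signs $\sigma_j=\pm1$ with $|\sum_{j=1}^p\sigma_jz^j|\le5\sqrt p$ for all $p$ and $|z|\le1$. So the coefficients
\begin{equation}\label{RS}
\beta_j=\frac{\sigma_j}{10\sqrt p},\qquad j=1,\dots,p,
\end{equation}
satisfy Condition (ii). Let $k\ge1$, and apply Theorem 2.2(a) with $x_*=1$ and $w=\max(p^{-1/2},\kappa^{2/5})$. Since $\kappa/\sqrt w\le w^2$, we can choose $\theta$ with
$$G_\theta(1)-\Phi(1)=c\kappa/\sqrt w=c\min(p^{1/4}\kappa,\kappa^{4/5}).$$
If $c$ is small, the coupled samples for $\Phi$ and $G_\theta$ satisfy $\E|v-v'|_0\le k/10$. Contaminate the first sample by setting $y=v'$ if $|v-v'|_0\le k$, and $y=v$ otherwise. Then $y$ equals the clean second sample with probability at least $9/10$. So no estimator can have an error smaller than $[G_\theta(1)-\Phi(1)]/2$ with probability $3/4$ in both models.

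The term $n^{-1/2}$ comes from the usual two-point bound, with $\bm\beta=0$, no outliers, and the laws $N(0,1)$ and $N(0,1+cn^{-1/2})$.

\emph{Upper bound.} Write $r=r_n$. We may assume $r\le1$ and $n\ge C$. We have $\sup|S_n^w-G|\le\sup|G_n-G|+Kw^2$, and this is at most $Cr$ with probability $7/8$ by the Dvoretzky--Kiefer--Wolfowitz inequality. It remains to show that the bracket in \eqref{sup} is at most $Cnr$.

If $k<p$, then $p\le n^{1/3}$, and the bracket is at most $4pr^{-1/4}\le4n^{11/24}\le4nr$.

If $k\ge p$, the bracket divided by $n$ is at most twice
$$\kappa\min(p^{1/4},r^{-1/4})+\sqrt{p\kappa/n}\;r^{-1/4}.$$
When $\kappa^{4/5}\le r$, both terms are at most $\kappa r^{-1/4}\le r$. Otherwise $p^{1/4}\kappa\le r<\kappa^{4/5}$. The first term is then at most $r$. The second is at most $p^{3/8}n^{-1/2}r^{1/4}$, so it is at most $r$ provided that $p^{1/2}n^{-2/3}\le r$. This holds if $p\le n^{1/3}$. It also holds if $k\ge\sqrt n$, because then $p^{1/4}n^{-2/3}\le\kappa^{-1/5}n^{-2/3}\le\kappa$.
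\end{proof}

\subsection{Proof of Theorem 2.3}

We may assume $\gamma\le1$. Put $Q=p/\delta\ge2$, so that $Q^C$ absorbs constants and fixed powers of $p$ and $1/\delta$. The terms $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with everything else fixed.

The mixture \eqref{alt} satisfies Condition (i). Its innovations can be coupled with those under $H_0$ so that each differs with probability $O(n^{-1/2})$. The two versions of $u_t$ then differ by $o(1)$ in $L^2$. So the ergodic theorem under $H_0$ gives the law of large numbers under $H_{1n}(\rho)$ for bounded, almost everywhere continuous functions of $(u_t,\dots,u_{t-p})$. The same coupling shows that $\max_t|u_t|=o_P(\sqrt n)$ over the sample.

\medskip
\emph{Step 1: a preliminary estimator.} Let $X_t=(1,u_{t-1},\dots,u_{t-p})^T$. We construct $\tilde b\in n^{-1/2}\Z^p$ and $\tilde b_0$ such that, with probability at least $1-C\delta-o(1)$,
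\begin{equation}\label{pre}
e_t:=(A_{\tilde b}v)_t-\tilde b_0=\e_t+\tau^TX_t\quad\text{with}\quad|\tau|\le Q^Cn^{-1/2}.
\end{equation}
An ordinary GM-estimator is enough.

Let $\tilde\mu$ be the integer part of the sample median of $y$. With probability tending to one, $|\tilde\mu-\mu|\le C$. By a union bound over these few integers we may treat $\tilde\mu$ as fixed. Put $Y_t=(1,y_{t-1}-\tilde\mu,\dots,y_{t-p}-\tilde\mu)^T$, and minimize the convex function
$$\Gamma(\theta)=\sum_t|Y_t|^{-1}\sqrt{1+(y_t-\tilde\mu-\theta^TY_t)^2}.$$
Let $\bar\Gamma$ and $\bar Y_t$ be the same objects for the clean data, and let $\theta^*$ be the true parameter. Each summand has a gradient of norm at most $1$, so $|\nabla\Gamma-\nabla\bar\Gamma|\le2(p+1)\sqrt n$. By symmetry $\nabla\bar\Gamma(\theta^*)$ is a sum of martingale differences. Its norm is at most $\sqrt{n/\delta}$ with probability at least $1-\delta$.

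Choose $R=C\sqrt p$ so that $\Prob(|\bar Y_t|\le R)\ge3/4$. On the ball $|\theta-\theta^*|\le1/R$, the Hessian of $\bar\Gamma$ is bounded below by the matrix
$$cR^{-1}\sum_tI(|\e_t|\le K,\ |\bar Y_t|\le R)\,\bar Y_t\bar Y_t^T .$$
Let $\omega=(\omega_0,\omega')$ be a unit vector. If $|\omega'|\le1/(4R)$, then $|\omega^T\bar Y_t|\ge1/2$ whenever $|\bar Y_t|\le R$. Otherwise, write $\omega^T\bar Y_t$ as a constant plus a moving average of the innovations. The convolution of its coefficients with $(a_j)$ is $\omega'$, so one of the coefficients has modulus at least $cp^{-2}$. Then the density of $\omega^T\bar Y_t$ is at most $Cp^2$. In both cases $\E(\omega^T\bar Y_t)^2I(|\bar Y_t|\le R)\ge cp^{-4}$.

Also $\e_t$ is independent of $\bar Y_t$, and $\Prob(|\e_t|\le K)\ge1/2$. So, with probability tending to one, the least eigenvalue of the Hessian on the ball is at least $cp^{-5}n$. It follows that $(\theta-\theta^*)^T\nabla\Gamma(\theta)>0$ on the sphere $|\theta-\theta^*|=Q^Cn^{-1/2}$, and the minimizers of $\Gamma$ lie inside this sphere. Round a minimizer to the lattice $n^{-1/2}\Z^{p+1}$, call the result $(\tilde\theta_0,\tilde b)$, and put $\tilde b_0=\tilde\theta_0+\tilde\mu(1-\sum_j\tilde b_j)$. This gives \eqref{pre}.

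From now on we work on the event that \eqref{pre} holds and $|\xi|_0\le\gamma\sqrt n$. On it, $\tilde b$ belongs to a nonrandom set $\mathcal B$ of at most $Q^{Cp}$ points, and
$$|e_t-\e_t|\le h_t:=Q^Cn^{-1/2}|X_t| .$$
The $h_t$ are predictable, $\E h_t^2\le Q^C/n$, and $\max_th_t=o_P(1)$.

\medskip
\emph{Step 2: a stable count on one block.} Let $N=p+1$ and $w=Q^{-C_2}$. The large constant $C_2$ is chosen in Step 4, and the constants introduced before that choice do not depend on it.

Fix $x\in\{x_1,\dots,x_{m-1}\}$. Let $\psi$ be the admissible function with $f=w^{-1}$ on $[x,x+w]$ and $f=0$ elsewhere. Put $\psi_0(z)=\psi(z)-I(|z|\le x)$. The function $\psi_0$ takes values in $[0,1]$ and vanishes unless $x<|z|<x+w$.

Regard $A_b$ as a map from $\R^{N+p}$ to $\R^N$. Put
$$\Lambda_0=C_3p^{1/4},\qquad\Lambda=C_4p^{1/4}\ln(1/w),\qquad F^\pm=\Lambda_0\cL\pm\Psi\ \text{ on }\R^N .$$
Call $r\in\R^N$ \emph{$b$-regular} if $F^\pm(r+A_b\eta)+\frac12\Lambda|\eta|_0\ge F^\pm(r)$ for all $\eta$ and both signs. We claim that, for suitable $C_3,C_4$ and every fixed $b$,
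\begin{equation}\label{reg}
\Prob\big((\e_1,\dots,\e_N)\text{ is not $b$-regular}\big)\le w^4 .
\end{equation}
Indeed, all $|\e_t|\le w^{-3}$ outside an event of probability $NKw^6$. Round with $R=3w^{-3}$ and $\epsilon=w/N$. Replacing $A_b\eta$ by $d=[A_b\eta]$ then changes $\cL(\e+A_b\eta)$ and $\Psi(\e+A_b\eta)$ by at most $1$. By \eqref{count}, the vectors with $|\eta|_0=j\ge1$ give at most $w^{-8j}$ values of $d$. Also $\sum_t\tr{d_t}\le\sqrt p\,(\cV(d)+2)$. Lemma 3.1 with $d'=0$, $s=p^{-1/4}$ and $z=14j\ln(1/w)$ gives
$$|\Psi(\e+d)-\Psi(\e)|\le Cp^{1/4}(\cV(d)+z)\le C_3p^{1/4}[\cL(\e+d)-\cL(\e)]+Cp^{1/4}z .$$
This holds for all $j$ and $d$ outside an event of probability $4\sum_{j\ge1}w^{6j}$. So \eqref{reg} holds if $C_4$ is large. We also take $C_4$ so large that $\Lambda\ge8(\Lambda_0+1)$.

Using McShane's formula for Lipschitz extension \cite{McS}, define
\begin{gather*}
T^\pm_b(r)=\inf_\eta\{F^\pm(r+A_b\eta)+\Lambda|\eta|_0\},\\
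T_b(r)=\frac{T_b^+(r)-T_b^-(r)}2-\min\Big(1,\sum_t\psi_0(r_t)\Big).
\end{gather*}
The function $T_b$ is our stable version of the count $\sum_tI(|r_t|\le x)$. Its defect $D_b(r)=\sum_tI(|r_t|\le x)-T_b(r)$ equals $D_b'(r)-D''(r)$, where
$$D_b'=\Psi-\tfrac12(T_b^+-T_b^-),\qquad D''(r)=\Big(\sum_t\psi_0(r_t)-1\Big)_+ .$$
These functions have the following properties.
\begin{itemize}
\item[(P1)] $|T_b(r+A_b\eta)-T_b(r)|\le(\Lambda+1)|\eta|_0$.
\item[(P2)] $|D_b'|\le N$, $0\le D''\le N$, and $|D_b'(r)-D_b'(r')|\le Cw^{-1}\sum_t|r_t-r_t'|$.
\item[(P3)] If $r'$ is $b$-regular and $|r_t-r'_t|\le w/N$ for all $t$ except at most one, then $D_b'(r)=0$.
\end{itemize}
Properties (P1) and (P2) follow from the definitions, since $0\le F^+-F^-\le2N$ and $\Lambda_0\le1/w$. In (P3) we have $|F^\pm(r+d)-F^\pm(r'+d)|\le2(\Lambda_0+1)\le\Lambda/4$ for every $d$. So both infima $T_b^\pm(r)$ are attained at $\eta=0$.

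\medskip
\emph{Step 3: the test.} Dropping fewer than $N$ residuals, assume that $N$ divides $n$. Let $\cP$ be the partition of $\{1,\dots,n\}$ into consecutive ordered blocks of length $N$. Let $\cP^*$ be its image under a uniformly random permutation, independent of everything else. For $r\in\R^n$ write $D(r,\cP)=\sum_{J\in\cP}D_{\tilde b}(r_J)$, and likewise for $\cP^*$. With the residuals $\tilde\e_t=(A_{\tilde b}y)_t-\tilde b_0$, put
\begin{equation}\label{U}
\tilde U(x)=\sum_{J\in\cP}T_{\tilde b}(\tilde\e_J)+D(\tilde\e,\cP^*),\qquad\tilde U(0)=0,\quad\tilde U(\infty)=n .
\end{equation}
The test rejects $H_0$ when
\begin{equation}\label{test}
\tilde\chi_n^2=\sum_{j=1}^m\frac{(\tilde U(x_j)-\tilde U(x_{j-1})-np_j^0)^2}{np_j^0}>\chi_{m-1}(1-\alpha).
\end{equation}

\medskip
\emph{Step 4: comparison with the true count.} Let $U(x)=\sum_tI(|\e_t|\le x)$. We show that, with probability at least $1-C\delta-o(1)$,
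\begin{equation}\label{goal}
|\tilde U(x)-U(x)|\le[\,2(\Lambda+1)\gamma+\delta\,]\sqrt n .
\end{equation}
We have $\tilde\e=e+A_{\tilde b}\xi$, and each observation enters at most two blocks of $\cP$. By (P1), replacing $\tilde\e$ by $e$ in the first sum of \eqref{U} costs at most $2(\Lambda+1)\gamma\sqrt n$. What remains of $\tilde U(x)-U(x)$ is $R_1+R_2+R_3+R_4$, where
\begin{align*}
R_1&=\sum_t[I(|e_t|\le x)-I(|\e_t|\le x)],\\
R_2&=D(\tilde\e,\cP^*)-D(e,\cP^*),\\
R_3&=[D(e,\cP^*)-D(\e,\cP^*)]-[D(e,\cP)-D(\e,\cP)],\\
R_4&=D(\e,\cP^*)-D(\e,\cP).
\end{align*}
We may assume that $\max_th_t\le w/N$. Let $\mathcal W=\{z:x-w\le|z|\le x+2w\}$. Then $\Prob(\e_t\in\mathcal W)\le Cw$, and $\psi_0(e_t)=\psi_0(\e_t)=0$ whenever $\e_t\notin\mathcal W$.

\emph{The term $R_1$.} This is the usual residual expansion, whose linear term is removed by symmetry as in \cite{B20}. Cover the range of $\tau$ in \eqref{pre} by $O(1)$ balls of radius $\epsilon n^{-1/2}$. On the ball with centre $\tau'$, the indicator $I(|e_t|\le x)$ lies between the two indicators $I(|\e_t+\tau'^TX_t|\le x\pm\epsilon n^{-1/2}|X_t|)$. Subtract $I(|\e_t|\le x)$ from either of them and sum over $t$. The martingale part has variance $O(\sqrt n)$. By \eqref{sym}, the compensator is at most $C\sum_t(h_t^2+\epsilon n^{-1/2}|X_t|)$ in modulus. Since $\epsilon$ is arbitrary, $R_1=o_P(\sqrt n)$.

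\emph{The term $R_2$.} Call $t$ spoiled if $\tilde\e_t\ne e_t$. There are at most $N\sqrt n$ spoiled indices. Given $\{v_t\}$ and $\xi$, the expected number of blocks of $\cP^*$ with two or more of them is $O(1)$.

Consider a block with exactly one spoiled index. Suppose its other $p$ innovations avoid $\mathcal W$, and some value in the spoiled position completes them to a $\tilde b$-regular vector. Then the block contributes nothing to $R_2$, by (P3) and the definition of $D''$. For a fixed $b$ and a fixed position, $p$ independent innovations violate this requirement with probability at most $Cpw$, by \eqref{reg}. The proportion of violating ordered $p$-tuples of distinct indices is a bounded $U$-statistic with variance $O(1/n)$. So it is at most $Cpw+o_P(1)$ for all $b\in\mathcal B$ and all positions at once.

The companions of a spoiled index in $\cP^*$ are chosen uniformly. Hence, with probability tending to one, the conditional expectation of $|R_2|$ is at most $Q^Cw\sqrt n$.

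\emph{The term $R_3$.} Fix either partition. Its blocks $\e_J$ are i.i.d. By \eqref{reg}, with probability tending to one, for each $b\in\mathcal B$ at most $2w^4n$ indices lie in blocks that are not $b$-regular. By (P2), (P3) and the Cauchy--Schwarz inequality, the contribution of $D'$ is at most
$$Cw^{-1}(2w^4n)^{1/2}\Big(\sum_th_t^2\Big)^{1/2}.$$
This bound has expectation at most $Q^Cw\sqrt n$.

The function $D''$ vanishes at $e_J$ and $\e_J$ unless two innovations of the block lie in $\mathcal W$. So its contribution is at most
$$\sum_J\ \sum_{s,t\in J,\ s\ne t}O_t\,I(\e_s\in\mathcal W),\qquad O_t=\sup_{|z|\le h_t}|\psi_0(\e_t+z)-\psi_0(\e_t)| .$$
Since $\psi_0$ has total variation $4$ and $g$ is bounded, $\E_{t-1}O_t\le Ch_t$. A term with $s>t$ has expectation at most $Cw\E h_t$. A term with $s<t$ has expectation at most $C\E[h_tI(\e_s\in\mathcal W)]\le C(w\E h_t^2)^{1/2}$. So the double sum has expectation at most $Q^C\sqrt{wn}$.

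\emph{The term $R_4$.} For fixed $b$, each of the two sums consists of $n/N$ i.i.d.\ terms, with the same law in both sums. The terms are bounded by $2N$ and are nonzero with probability at most $CNw$. Bernstein's inequality and a union bound over $\mathcal B$ give, with probability at least $1-\delta$,
$$|R_4|\le C\big(N^2wn\ln(4Q^{Cp}/\delta)\big)^{1/2}+O(1).$$

By these bounds and Markov's inequality, $|R_1|+\dots+|R_4|\le Q^C\sqrt{wn}$ with probability at least $1-C\delta-o(1)$. Choose $C_2$ so large that $Q^C\sqrt w\le\delta$. This proves \eqref{goal}, with $\Lambda\le Cp^{1/4}\ln(p/\delta)$.

\medskip
\emph{Step 5: the power.} Let $\chi_n^2$ be the statistic \eqref{test} with $U$ in place of $\tilde U$. By \eqref{goal}, the square roots of the two statistics differ by at most $C(\Lambda\gamma+\delta)$ with probability at least $1-C\delta-o(1)$. By the multinomial central limit theorem, $\chi_n$ converges in law to the length of a Gaussian vector in $\R^{m-1}$ with unit covariance matrix and a mean of length $\lambda$. On bounded intervals the density of this length is bounded uniformly in $\lambda$. Hence $\Delta_p(\phi,\gamma)\le C(\Lambda\gamma+\delta)$. \qed

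\subsection{Proofs of Theorem 2.4 and Corollary 2.2}

Take $H$ from Theorem 2.2(b) with $x_*=x_1$, and put $h=H(x_1)-\Phi(x_1)>0$. Choose $\rho$ so that the noncentrality equals $\lambda^2$. The first cell alone shows that $2\rho h\le\lambda$. The coupling with $\theta=0$ and $\theta'=\rho n^{-1/2}$ gives
$$\E|v-v'|_0\le C\lambda\sqrt n\,\Big(1+\sum_j|\beta_j|\Big)^{-1/2}.$$
Set $y=v'$ if $|v-v'|_0\le\gamma\sqrt n$, and $y=v$ otherwise. Markov's inequality bounds $\Prob(y\ne v')$ and proves Theorem 2.4.

The lower bound in Corollary 2.2 is Theorem 2.3 with $c\delta$ in place of $\delta$. For the upper bound, take the coefficients \eqref{RS}, for which $\sum|\beta_j|=\sqrt p/10$. Fix $\lambda$ so large that $W(\rho,H)>\alpha+2\delta$. If $\Delta_p(\phi,\gamma)\le\delta$, Theorem 2.4 gives
$$W(\rho,H)-\delta\le\alpha+\delta+\frac{C\lambda}{\gamma p^{1/4}} .$$
Hence $\gamma\le Cp^{-1/4}$. \qed

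\begin{thebibliography}{99}

\bibitem{Bh} K. Bhatia, P. Jain, P. Kamalaruban, P. Kar. Efficient and consistent robust time series analysis. arXiv:1607.00146, 2016.

\bibitem{BSol} M. Sh. Birman, M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.} 2 (1967), 295--317.

\bibitem{BFY} G. Boente, R. Fraiman, V. J. Yohai. Qualitative robustness for stochastic processes. \emph{Ann. Statist.} 15 (1987), 1293--1312.

\bibitem{B20} M. V. Boldin. On the power of symmetrized Pearson's type test under local alternatives in autoregression with outliers. arXiv:2003.13072, 2020.

\bibitem{B23} M. V. Boldin. On the symmetrized chi-square tests in autoregression with outliers in data. \emph{Teor. Veroyatnost. i Primenen.} 68 (2023), 691--704.

\bibitem{BP} M. V. Boldin, M. N. Petriev. On the empirical distribution function of residuals in autoregression with outliers and Pearson's chi-square type tests. \emph{Math. Methods Statist.} 27 (2018), 294--311.

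\bibitem{BS} M. V. Boldin, A. R. Shabakaeva. Testing of symmetry of innovations in autoregression. arXiv:2207.04315, 2022.

\bibitem{CL} C. Chen, L.-M. Liu. Joint estimation of model parameters and outlier effects in time series. \emph{J. Amer. Statist. Assoc.} 88 (1993), 284--297.

\bibitem{MY} R. D. Martin, V. J. Yohai. Influence functionals for time series. \emph{Ann. Statist.} 14 (1986), 781--818.

\bibitem{McS} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{MPY} N. Muler, D. Pe\~na, V. J. Yohai. Robust estimation for ARMA models. \emph{Ann. Statist.} 37 (2009), 816--840.

\bibitem{PG} P. Papantoni-Kazakos, R. M. Gray. Robustness of estimators on stationary observations. \emph{Ann. Probab.} 7 (1979), 989--1002.

\bibitem{RR} J. Raymaekers, P. J. Rousseeuw. Challenges of cellwise outliers. arXiv:2302.02156, 2023.

\bibitem{Rud} W. Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10 (1959), 855--859.

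\bibitem{RT} A. K. Ruwanpathirana, H. Tyagi. RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906, 2026.

\bibitem{Vil} C. Villani. \emph{Topics in Optimal Transportation}. Amer. Math. Soc., Providence, 2003.

\bibitem{YS} Y. Yang, R. Sandberg. Subsample-based estimation under dynamic contamination. arXiv:2604.17676, 2026.

\end{thebibliography}

\end{document}
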